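\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algpseudocode,algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{rems}[thm]{Remarks}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\e}{{\boldsymbol{e}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}

\title[The inverse eigenvalue problem for tridiagonal Laplacians]{A short inductive solution of the inverse eigenvalue problem for tridiagonal Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65F18, 15A18}
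\keywords{Tridiagonal Laplacian, inverse eigenvalue problem, qd algorithm}

\begin{document}

\begin{abstract}
Dieci, Elia and Pugliese proved that any real numbers $0=\lambda_1<\lambda_2<\cdots<\lambda_N$ are the eigenvalues of a tridiagonal matrix, in general not symmetric, with negative sub- and superdiagonal and zero row sums. We give a constructive proof by induction on $N$, consisting of one inequality and one change of basis. It uses only rational operations, and it needs neither the symmetric inverse problem, nor interlacing, nor Perron--Frobenius theory. A second short induction shows that the original algorithm of these authors is correct. Finally, two Rayleigh quotients recover their result that, among the symmetric matrices of this kind, only equal weights maximize $\lambda_2/\lambda_N$.
\end{abstract}

\maketitle

\noindent{\bf Notation}.
Matrices are real, vectors are in boldface, and $A(i,j)$ is an entry of $A$. The standard basis is $\e_1,\dots,\e_N$, and $\e=\e_1+\cdots+\e_N$. Numbered statements of \cite{DEP} are quoted from its arXiv version.

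\section{An inverse eigenvalue problem arising from networks}

This note is about the following problem: ``\emph{Prescribe real numbers $0=\lambda_1<\lambda_2<\cdots<\lambda_N$, $N\ge2$. Construct a tridiagonal matrix $L$ with this spectrum, with positive diagonal, with negative sub- and superdiagonal, and such that $L\e=0$}''.

The main result of Dieci, Elia and Pugliese \cite[Theorems 2.3 and 2.7]{DEP} says that a finite procedure, {\tt TridZeroRowSum}, always solves it. The procedure first builds a symmetric matrix with the right spectrum and then rescales it. Its justification takes four lemmas, which draw on strict interlacing and on a formula for eigenvectors in terms of Sturm sequences.

Our aim is a simpler proof. We work with matrices of the required form throughout and insert one eigenvalue at a time. The row sums are then zero by construction, and the signs follow from a single inequality. This solves the problem completely (Theorem \ref{Main}). So as to cover the literal statement of \cite{DEP} as well, we also verify {\tt TridZeroRowSum} itself (Theorem \ref{Original}). The two proofs are independent, and neither relies on a result of \cite{DEP}.

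The rest of this section fixes terminology and recalls the motivation. Section \ref{Inverse} discusses earlier work and contains the two proofs. Section \ref{Symm} treats symmetric networks, and Section \ref{Concl} sums up.

\subsection{Background on tridiagonal matrices}

\begin{defn}\label{Def}
For real numbers $p_k,q_k$, $1\le k<N$, put $q_0=p_N=0$ and let $L(p,q)$ be the $N\times N$ tridiagonal matrix with entries
\[
L(k,k)=p_k+q_{k-1},\qquad L(k,k+1)=-p_k,\qquad L(k+1,k)=-q_k .
\]
As in \cite{DEP}, it is called \emph{network tridiagonal} if the \emph{weights} $p_k,q_k$, $1\le k<N$, are all positive. For $N=1$ this is the matrix $[0]$.
\end{defn}

Every $L(p,q)$ has zero row sums, and positive weights give a positive diagonal when $N\ge2$. So the problem asks exactly for a network tridiagonal matrix with a given spectrum. We need one standard fact.

\begin{lemma}\label{Products}
The characteristic polynomial of a tridiagonal matrix $A$ depends only on its diagonal and on the products $A(k,k+1)A(k+1,k)$.
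\end{lemma}

\begin{proof}
Expanding along the last row, the leading principal minors $\chi_k$ of $\lambda I-A$ satisfy $\chi_0=1$, $\chi_1=\lambda-A(1,1)$, and
$\chi_{k+1}=(\lambda-A(k+1,k+1))\chi_k-A(k,k+1)A(k+1,k)\chi_{k-1}$.
\end{proof}

\begin{example}\label{Uniform}
Let $T$ be the network tridiagonal matrix with all weights equal to $1$, and let $\theta_j=(j-1)\pi/N$. It is well known that the eigenvalues of $T$ are $\mu_j=4\sin^2(\theta_j/2)$, $1\le j\le N$. For $j\ge2$, a unit eigenvector $\bv_j$, orthogonal to $\e$, has entries $v_j(k)=\sqrt{2/N}\,\cos\big((k-\tfrac12)\theta_j\big)$.
\end{example}

\subsection{Networks and synchronization}
Consider a chain of identical agents,
\[
\dot\bx_i=\boldsymbol{f}(\bx_i)-\sum_{j=1}^N L(i,j)\,E\bx_j,\qquad i=1,\dots,N,
\]
where $L$ is network tridiagonal and $E$ is a fixed coupling matrix. Since $L\e=0$, each orbit of a single agent gives a synchronous orbit of the chain. The criterion of Pecora and Carroll \cite{PC} for its transversal stability asks that the Master Stability Function (MSF) be negative at the nonzero eigenvalues of $L$. If the MSF is negative on an interval of positive numbers, one therefore picks $\lambda_2<\cdots<\lambda_N$ in that interval and solves the inverse problem. Experiments are reported in \cite{DEP}, and the sequel \cite{DEP2} allows zero weights and repeated eigenvalues. Our results concern only the linear algebra.

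\section{The inverse problem for network tridiagonal matrices}\label{Inverse}

The shortest earlier route that we know combines two classical theorems. The first provides an unreduced symmetric tridiagonal matrix $S$ with prescribed distinct eigenvalues; see \cite{Hochstadt,dBG,DP}. If the off-diagonal of $S$ is taken negative and $\lambda_1=0$, the second, that of Perron and Frobenius, provides a positive null vector $\bv$. Then $\diag(\bv)^{-1}S\diag(\bv)$ is a solution. This is the construction behind \cite{DEP}, and it is familiar from the theory of birth and death processes \cite{KM}. Section \ref{Direct} dispenses with both theorems.

The recursion used there is an old one. It is a shifted step of Rutishauser's qd algorithm \cite{Rutishauser,Parlett}, used to insert an eigenvalue, as in the commutation methods of \cite{Deift,GT}. The closest precedent known to us is Laurie's use of qd steps to recover a Jacobi matrix from quadrature nodes and weights \cite{Laurie}. The change of basis in our proof is the one underlying Siegmund duality \cite{Siegmund}. What we add is the observation that the step maps network tridiagonal matrices to network tridiagonal matrices, for a one-line reason, and so proves the theorem with no other input.

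\subsection{Adding one eigenvalue at a time}\label{Direct}
The following algorithm is justified in Theorem \ref{Main}.

\begin{algorithm}[H]
\caption{{\tt GrowTrid}, with input $0=\lambda_1<\lambda_2<\cdots<\lambda_N$}\label{Grow}
\begin{algorithmic}[1]
\State If $N=1$, return $[0]$. Otherwise put $n=N-1$ and $s=\lambda_2$.
\State Apply {\tt GrowTrid} to the $n$ numbers $\lambda_j-s$, $2\le j\le N$. Call the result $K=L(u,w)$; as in Definition \ref{Def}, $w_0=u_n=0$.
\State Starting from $p_1=s/2$, compute $q_1,p_2,q_2,\dots,p_n,q_n$, in this order, from
\begin{equation}\label{qd}
p_k+q_k=u_k+w_{k-1}+s\quad(1\le k\le n),\qquad q_kp_{k+1}=u_kw_k\quad(1\le k<n).
\end{equation}
\State Return $L=L(p,q)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{Main}
For all $N\ge1$ and all real numbers $0=\lambda_1<\cdots<\lambda_N$, Algorithm \ref{Grow} is well defined and returns a network tridiagonal matrix with eigenvalues $\lambda_1,\dots,\lambda_N$. In particular, its kernel is spanned by $\e$.
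\end{thm}

\begin{proof}
The case $N=1$ is trivial. Let $N\ge2$. By induction, $K$ is network tridiagonal and $K+sI$ has eigenvalues $\lambda_2,\dots,\lambda_N$.

\smallskip\noindent{\bf Signs.}
The inequality $0<p_k<w_{k-1}+s$ holds for $k=1$. If it holds for $k$, the first equation in \eqref{qd} gives $q_k>u_k\ge0$. For $k<n$, the second then gives $0<p_{k+1}<w_k$, so the inequality holds for $k+1$. Hence all the weights of $L$ are defined and positive.

\smallskip\noindent{\bf Spectrum.}
Use the basis $\bg_k=\e_1+\cdots+\e_k$, $1\le k\le N$, and put $\bg_0=0$. The rows of $L$ sum to zero, so $L\bg_N=0$ and, for $1\le k\le n$,
\[
L\bg_k=p_k\e_k-q_k\e_{k+1}=-p_k\,\bg_{k-1}+(p_k+q_k)\,\bg_k-q_k\,\bg_{k+1}.
\]
Thus $L$ is similar to $\left[\begin{smallmatrix}M&0\\ *&0\end{smallmatrix}\right]$, where $M$ is tridiagonal of order $n$, with diagonal $p_k+q_k$ and off-diagonal products $q_kp_{k+1}$. By \eqref{qd}, these are the diagonal and the products of $K+sI$. By Lemma \ref{Products}, $M$ has eigenvalues $\lambda_2,\dots,\lambda_N$, and $L$ has these together with $0$.
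\end{proof}

\begin{rems}\leavevmode
\begin{itemize}
\item[(i)] The algorithm takes $O(N^2)$ arithmetic operations and no square roots, so a rational spectrum gives rational weights. The proof works for any choice of $p_1\in(0,s)$ at each stage. We make no claim about rounding errors, or about the transients of the resulting network.
\item[(ii)] The existence theorem for symmetric matrices, which is the starting point of the classical route, is here a consequence. Given any distinct real eigenvalues, shift the smallest to $0$ and apply Theorem \ref{Main}. Then replace both $-p_k$ and $-q_k$ off the diagonal by $-\sqrt{p_kq_k}$, which preserves the spectrum by Lemma \ref{Products}, and shift back.
\end{itemize}
\end{rems}

\begin{example}\label{Three}
For the spectrum $\{0,1,2\}$, the algorithm produces in turn
\[
[0],\qquad \frac12\bmat{1&-1\\-1&1},\qquad \frac14\bmat{2&-2&0\\-4&5&-1\\0&-5&5}.
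\]
\end{example}

\subsection{Rescaling a symmetric matrix}
We now turn to the procedure of \cite[Algorithms 1 and 2]{DEP}, whose output differs in general from that of Algorithm \ref{Grow}. We restate it with auxiliary numbers $d_k$. The choice made in \cite{DEP} is $\bz=\e/\sqrt N$.

\begin{algorithm}[H]
\caption{{\tt TridZeroRowSum}, from \cite{DEP}}\label{Rescale}
\begin{algorithmic}[1]
\State Put $D=\diag(\lambda_1,\dots,\lambda_N)$. Using Householder reflections and sign changes, find an orthogonal $U$ with $U\e_1=\bz$ such that $S=U^TDU$ is tridiagonal and $b_k=S(k-1,k)\le0$ for $2\le k\le N$. Write $a_k=S(k,k)$.
\State Put $d_1=a_1$. For $k=2,\dots,N$, put $\alpha_k=-d_{k-1}/b_k$ and $d_k=a_k+b_k/\alpha_k$.
\State Return the tridiagonal $L$ with $L(k,k)=a_k$, $L(k-1,k)=\alpha_kb_k$, $L(k,k-1)=b_k/\alpha_k$.
\end{algorithmic}
\end{algorithm}

Step 1 can always be carried out. Indeed, for any symmetric $A$, Householder's reduction gives an orthogonal $H$ with $H\e_1=\e_1$ and $H^TAH$ tridiagonal \cite[Section 8.3.1]{GVL}. One applies it to $A=Q^TDQ$, where $Q$ is a reflection with $Q\e_1=\bz$, and adjusts the signs of the last $N-1$ columns of $QH$.

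The $d_k$ turn out to be the pivots of Gaussian elimination on $S$, so textbook arguments are enough.

\begin{thm}\label{Original}
Let $N\ge2$, let $0=\lambda_1<\cdots<\lambda_N$, and let $\bz$ be a unit vector with no zero entry. Then Algorithm \ref{Rescale} is well defined, all $\alpha_k$ are positive, and $L$ is network tridiagonal with eigenvalues $\lambda_1,\dots,\lambda_N$. In particular, its diagonal is positive and its kernel is spanned by $\e$.
\end{thm}

\begin{proof}
The vectors $US^j\e_1=D^j\bz$, $0\le j<N$, are independent, by Vandermonde's determinant. If $b_k=0$, all the $S^j\e_1$ would lie in the span of $\e_1,\dots,\e_{k-1}$. So every $b_k$ is negative.

Let $S_k$ be the submatrix of $S$ on the indices $k,\dots,N$, with its first entry replaced by $d_k$. We claim that each $S_k$ is defined, positive semidefinite and singular. This is true of $S_1=S$. If it is true of $S_k$ and $k<N$, then $d_k\ge0$ and $d_ka_{k+1}\ge b_{k+1}^2>0$. Hence $d_k>0$, $\alpha_{k+1}>0$, and $d_{k+1}=a_{k+1}-b_{k+1}^2/d_k$. Eliminating with the pivot $d_k$ shows that $S_k$ is congruent to $\diag(d_k,S_{k+1})$, and the claim follows. For $k=N$ it says that $d_N=0$.

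Row $k$ of $L$ sums to $d_k+\alpha_{k+1}b_{k+1}=0$ if $k<N$, and the last row sums to $d_N=0$. The sub- and superdiagonal are negative, and $L$ has the eigenvalues of $S$ by Lemma \ref{Products}.
\end{proof}

\section{Symmetric networks}\label{Symm}
Symmetry of $L$ restricts the spectrum. The sharp bound below is \cite[Theorem 3.3]{DEP}, where it is proved with first and second variations of eigenvalues. We keep the trigonometric identity from that proof, but use it directly in two Rayleigh quotients. This way of comparing extreme eigenvectors goes back to work on optimal diagonal scaling, in particular to Forsythe and Straus \cite{FS}.

\begin{thm}\label{Ratio}
Let $S$ be a symmetric network tridiagonal matrix of order $N\ge2$, with eigenvalues $\lambda_1\le\cdots\le\lambda_N$. Then
\[
\frac{\lambda_2}{\lambda_N}\le\frac{\mu_2}{\mu_N}=\tan^2\frac{\pi}{2N},
\]
with equality if and only if $S$ is a positive multiple of $T$.
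\end{thm}

\begin{proof}
Let $p_k$ be the weights of $S$, so that $\by^TS\by=\sum_{k<N}p_k(y_k-y_{k+1})^2$. Then $\lambda_1=0$, and $\lambda_2$ and $\lambda_N$ are the minimum and maximum of this form over unit vectors in the invariant subspace $\e^\perp$. By Example \ref{Uniform}, for $j\ge2$,
\[
\big(v_j(k)-v_j(k+1)\big)^2=\tfrac2N\,\mu_j\sin^2(k\theta_j).
\]
As $\theta_N=\pi-\theta_2$, the squared sines agree for $j=2$ and $j=N$. With $c=\frac2N\sum_{k<N}p_k\sin^2(k\theta_2)>0$ we get
\[
\lambda_2\le\bv_2^TS\bv_2=c\mu_2,\qquad \lambda_N\ge\bv_N^TS\bv_N=c\mu_N,
\]
which proves the bound. If equality holds, then $\bv_2$ is a minimizer, and so $S\bv_2=c\mu_2\bv_2=cT\bv_2$. Adding the first $k$ entries on each side gives $(p_k-c)\big(v_2(k)-v_2(k+1)\big)=0$ for $k<N$. The second factor is not zero, so $S=cT$. The converse is clear.
\end{proof}

\begin{rem}
For $N=3$ the bound is $1/3$. So no symmetric network tridiagonal matrix has the spectrum $\{0,1,2\}$ of Example \ref{Three}.
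\end{rem}

\section{Conclusions}\label{Concl}
A network tridiagonal matrix with prescribed eigenvalues $0=\lambda_1<\cdots<\lambda_N$ can be obtained from one of order $N-1$ by a single rational sweep. This gives a complete and constructive solution of the inverse problem of \cite{DEP}, using nothing beyond a change of basis and the recurrence for tridiagonal determinants. The correctness of the original algorithm reduces to Gaussian elimination, and the optimality of equal weights among symmetric chains reduces to two test vectors.

\end{document}
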